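# Second-Order Approximation of the Maximum Flow Value with Traversal Times

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We start with the two problems of this paper: a continuous flow problem, and the discrete problem to which we reduce it.

**Problem 1 (Continuous flow problem with traversal times)**
We are given a directed graph $G=(V,E)$, a source $s$, a sink $d$ and a time limit $T>0$. Every edge $e$ has a measurable capacity $C_e\colon[0,T]\to[0,P]$ and a traversal time $L_e\colon[0,T]\to\mathbb R_{\ge0}$. The arrival time $a_e(t)=t+L_e(t)$ is continuous and strictly increasing. For measurable functions $F_e\colon[0,T]\to\mathbb R$, put

$$F_v(t)=\sum_{e\text{ into }v}\ \int_{\{x:\,a_e(x)\le t\}}F_e(x)\,dx-\sum_{e\text{ out of }v}\ \int_0^tF_e(x)\,dx .$$

The task is to determine

$$F^*=\sup F_d(T) \tag{1}$$

subject to

$$0\le F_e(t)\le C_e(t)\qquad \forall e\in E,\ 0\le t\le T \tag{2}$$

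$$F_v(t)\ge0\qquad \forall v\in V\setminus\{s,d\},\ 0\le t\le T \tag{3}$$

Condition (3) allows unlimited storage. The assumption on $a_e$ is the first-in-first-out (FIFO) rule, which all constant traversal times satisfy.

**Problem 2 (Submodular minimization on a grid)**
We can evaluate a function $f\colon\prod_{v=1}^k\{0,\dots,n_v\}\to\mathbb Z$ with $|f|\le U$, where $U\ge2$. It satisfies

$$f(i\wedge j)+f(i\vee j)\le f(i)+f(j), \tag{4}$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The task is to find a minimizer. We write $N=2+\sum_v n_v$.

For $L_e\equiv0$, Gyimesi [13, Theorem 4] approximates $F^*$ within $|E|PT/n$ by time expanded graphs with $n$ steps. Accuracy $\varepsilon$ thus takes on the order of $1/\varepsilon$ steps. We prove the following, with randomized algorithms.

- Suppose that the capacities at both ends of each edge are piecewise Lipschitz, with known breakpoints. Then $F^*$ can be computed within $\varepsilon$ in time $\varepsilon^{-1/2-o(1)}$ times a polynomial in the other parameters. Time dependent FIFO traversal times are allowed. The exponent $1/2$ is optimal when the capacities are read through an integration subroutine (Theorem 3).
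- For integer step capacities and integer piecewise linear FIFO traversal times, with $\mu$ pieces in total, $F^*$ can be computed exactly. The time is $\mu^{1+o(1)}$ times a polynomial in the size of $G$ and the bit length of the numbers (Theorem 4). For arbitrary constant traversal times, the best previous dependence reported in [8] is $\mu^{3+o(1)}$.
- Both results rest on an algorithm for Problem 2 whose time is almost linear in $N$ and polynomial in $k$ and $\log U$ (Theorem 1).

The flow algorithms return the value and a cut, but not the functions $F_e$. The polynomials have large degree, so the gain is in the dependence on $\varepsilon$ and $\mu$.

We write $z_+=\max(z,0)$, and $\mathrm{poly}$ for a polynomial of fixed degree. A factor $N^{1+o(1)}$ means $O(N^{1+\eta})$ for every fixed $\eta>0$. The algorithms in the theorems succeed with probability at least $2/3$, which repetition improves.

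## 2 Discrete minimization problem

This section solves Problem 2.

General submodular minimization does so with about $N^2$ evaluations and $N^3$ time [17]. Searching in Monge arrays [1] is nearly linear for fixed $k$, but has a factor $(\log N)^{k-2}$. The first-order methods of [3, 4] depend polynomially on the inverse accuracy.

We alternate between computing an approximate lower bound and deducing implications that a minimizer must obey. This scheme goes back to Iwata, Fleischer and Fujishige [16]. The closest method is that of Graur, Jiang and Sidford [12], who obtain a nearly linear number of evaluations when the minimizer is a small set. Here the minimizer may be large, and we use instead that the ground set consists of few chains. We also borrow Edmonds' greedy vectors [9], an exponential congestion potential as in Sherman [20], and sampling from telescoping sums as in [7, 12].

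### 2.1 Definitions

**Definition 1.** A *frame* is a partially ordered set $\Pi$ with at most $N$ elements, a least element $\bot$ and a greatest element $\top\ne\bot$. It comes with a partition into $k$ possibly empty chains, and with at most $(k+1)N$ *arcs* $(a,b)$, $a<b$, that generate the order. An *ideal* is a downward closed set. It is *proper* if it is neither $\emptyset$ nor $\Pi$. We store an ideal by the sizes of its intersections with the chains.

The initial frame consists of mutually incomparable chains of lengths $n_1,\dots,n_k$, together with $\bot$ and $\top$, which we assign to the first chain. Its proper ideals correspond to the grid points. We regard $f$ as a function of these ideals, fix a minimizer $S^*$, and put $f^*=f(S^*)$.

Later frames arise by adding relations and merging elements, so their proper ideals form sublattices of the grid. One pass in topological order computes, for each $a\ne\top$, the grid point of the ideal generated by $a$. The grid point of any proper ideal is the coordinatewise maximum of at most $k$ of these. Thus $f$ can be evaluated on any frame with $O(k^2)$ additional operations.

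**Definition 2.** A frame *has gap* $\Gamma$ if $S^*$ is one of its proper ideals and $f(S)\le f^*+\Gamma$ for every proper ideal $S$.

**Theorem 1**
A randomized algorithm solves Problem 2 with $N\cdot\mathrm{poly}(k,\log N,\log U)$ evaluations of $f$ and $N^{1+o(1)}\,\mathrm{poly}(k,\log U)$ further time.

The initial frame has gap $2U$. For the proof, we describe a phase that halves the gap. **During a phase we divide $f$ by $\Gamma$, so the gap is $1$.** For $y\in\mathbb R^\Pi$ we write $y(S)=\sum_{a\in S}y(a)$.

**Definition 3.** Let $\pi$ be a linear extension of $\Pi$, with prefixes $\pi_{<b}$ and $\pi_{\le b}$. Let $\lambda_\pi$ be the least value of $f$ on a proper prefix. Put $g(S)=f(S)-\lambda_\pi$ for proper ideals, and $g(\emptyset)=g(\Pi)=0$. The *greedy vector* $y$ and the *remainder* $R$ of $\pi$ are

$$y(b)=g(\pi_{\le b})-g(\pi_{<b}),\qquad R(S)=g(S)-y(S).$$

The functions $g$ and $R$ are submodular on all ideals, because unions and intersections of proper ideals are proper. On prefixes we have $g\ge0$ and $R=0$. In particular $y(\Pi)=0$. All values of $g$ lie in an interval of length $1$ that contains $0$.

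**Lemma 1**
For an ideal $I$ and $b\notin I$, put $\Delta(I,b)=R(I\cup\pi_{<b})-R(I\cup\pi_{\le b})$. If $S\supseteq I$ is an ideal and $b\notin S$, then $0\le\Delta(I,b)\le\Delta(S,b)$. Moreover, $R(I)=\sum_{b\notin I}\Delta(I,b)$. In particular $y(I)\le g(I)\le1$.

*Proof.* Submodularity for $S\cup\pi_{<b}$ and $I\cup\pi_{\le b}$ gives $\Delta(I,b)\le\Delta(S,b)$. Nonnegativity follows, since $\Delta(\emptyset,b)=0$. The sum telescopes along $\pi$ to $R(I)-R(\Pi)$. $\square$

### 2.2 Decomposition tree

Lemma 1 bounds greedy vectors on ideals only from above. To obtain two-sided bounds we organize the frame into a tree. We say that $S$ *splits* $Q$ if $Q\cap S$ and $Q\setminus S$ are both nonempty. Let $h=\lceil\log_2N\rceil$.

**Lemma 2**
In $N\cdot\mathrm{poly}(k,h)$ time we can build an ordered tree of subsets of $\Pi$, with root $\Pi$ and singleton leaves, such that:

1. every internal node has depth less than $h$ and is partitioned into between $2$ and $2k$ children;
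2. the order of the leaves is a linear extension;
3. every ideal splits at most $kh$ nodes.

*Proof.* Let $Q$ be a node with $|Q|\ge2$. Sort it topologically by the arcs inside it, and cut the list into two halves.

For each half, form a directed graph whose vertices are the nonempty intersections of that half with the chains. Join one such piece to another if an arc leads from the first to the second. The children of $Q$ are the unions of pieces given by the strongly connected components. List them in topological order, with those of the first half first.

Sizes are halved, rounding up, so property 1 holds. Every arc between different children points forward, which gives property 2. Each level takes $O(kN)$ operations.

Suppose that an ideal $S$ splits a non-root node $Q$ but none of its pieces. Strong connectivity then gives an arc $(a,b)$ with $a\notin S$ and $b\in S$, which is impossible. So $S$ splits a piece of $Q$.

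By property 2, the nodes of one depth meet a given chain in disjoint intervals. Since $S$ meets the chain in an initial segment, it splits at most one of these intervals. Hence it splits at most $k$ nodes of each depth. $\square$

Let $\mathcal Q$ be the set of non-root nodes that are not the first child of their parent. For $Q\in\mathcal Q$ put $\chi_Q=\mathbf 1_a-\mathbf 1_b$, where $a$ is the first leaf of $Q$ and $b$ is the first leaf of its parent. These pairs $\{a,b\}$ form a spanning tree of $\Pi$, in which removing the edge of $Q$ separates $Q$ from the rest. Therefore

$$y=\sum_{Q\in\mathcal Q}y(Q)\,\chi_Q\qquad\text{whenever }y(\Pi)=0. \tag{5}$$

If $\chi_Q(S)\ne0$, then $S$ splits the parent of $Q$. Thus every ideal $S$ satisfies

$$\sum_{Q\in\mathcal Q}|\chi_Q(S)|\le K:=2k^2h. \tag{6}$$

Call $x\in\mathbb R^\Pi$ *monotone* if $x_a\le x_b$ whenever $a<b$. Its level sets $\{x\le t\}$ are then ideals. Write $\operatorname{osc}_Qx=\max_Qx-\min_Qx$.

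**Lemma 3**
Let $x$ be monotone, let $\rho>0$ satisfy $\rho\ge\operatorname{osc}_\Pi x$, and let $0<\zeta\le1$. With $O(Nh)$ arithmetic operations we can find a linear extension whose greedy vector satisfies

$$\langle y,x\rangle\le\zeta\rho,\qquad |y(Q)|\le 9k^2h^2/\zeta\quad\forall Q\in\mathcal Q .$$

*Proof.* We perturb $x$ before sorting. Put $\sigma=\zeta/(4k^2h^2)$, and for each internal node $Q$ put

$$m_Q=\sum_{\text{internal }Q'\subseteq Q}\big(\operatorname{osc}_{Q'}x+\rho/N\big)>0 .$$

The number $\operatorname{osc}_{Q'}x$ is the measure of the set of $t$ for which $\{x\le t\}$ splits $Q'$. Lemma 2 therefore gives $m_\Pi\le(kh+1)\rho\le2kh\rho$.

Define $w$ along the leaves. It starts at $0$, and it increases by $\sigma m_Q$ between two consecutive leaves whose lowest common ancestor is $Q$. Then $w$ is monotone, and for internal $Q$,

$$\operatorname{osc}_Qw\le2k\sigma\sum_{\text{internal }Q'\subseteq Q}m_{Q'}\le2kh\sigma\, m_Q .$$

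Consequently $\operatorname{osc}_\Pi w\le\zeta\rho$, and $\tilde x=x+w$ satisfies $\operatorname{osc}_Q\tilde x\le2m_Q$. Sort $\Pi$ by $\tilde x$. This gives a linear extension, since $a<b$ implies $\tilde x_a<\tilde x_b$.

As $y(\Pi)=0$, every $z\in\mathbb R^\Pi$ satisfies

$$-\langle y,z\rangle=\int_{\mathbb R}y(\{z\le t\})\,dt. \tag{7}$$

The level sets of $\tilde x$ are prefixes, so $\langle y,\tilde x\rangle\le0$. By Lemma 1, $-\langle y,w\rangle\le\operatorname{osc}_\Pi w\le\zeta\rho$. Adding the two proves the first inequality.

For the second, let $Q'$ be a child of $Q$, and put $\gamma=\sigma m_Q$. If $a<b$ and exactly one of them lies in $Q'$, their lowest common ancestor contains $Q$. Hence $\tilde x_b-\tilde x_a\ge\gamma$. So both vectors $z=\tilde x\pm\gamma\mathbf 1_{Q'}$ are monotone. By (7) and Lemma 1,

$$\mp\gamma\,y(Q')\le\int_{\mathbb R}\big(g(\{z\le t\})-g(\{\tilde x\le t\})\big)\,dt\le2m_Q+\gamma .$$

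For the last step, the integrand is at most $1$, and it vanishes outside an interval of length $\operatorname{osc}_{Q'}\tilde x+\gamma$. Thus $|y(Q')|\le2/\sigma+1\le9k^2h^2/\zeta$. $\square$

### 2.3 Lower bound

We use the following known result. In a network with $m$ arcs and $\ell$-bit integer demands, capacities and costs, an integral minimum cost flow can be found in time $m^{1+o(1)}\mathrm{poly}(\ell)$ [6]. Optimal vertex potentials are shortest path distances in the residual network, and can be found in expected time $m\cdot\mathrm{poly}(\log m,\ell)$ [5].

Fix $\delta=1/(4k(k+1))$. For weights $\varphi_{ab}\ge0$ on the arcs, let $\varphi(S)$ be the total weight of the arcs $(a,b)$ with $a\in S$ and $b\notin S$.

**Lemma 4**
We can find $J=\mathrm{poly}(k,h)$ linear extensions $\pi_1,\dots,\pi_J$ and arc weights $\varphi\ge0$ with the following property. If $\lambda$ is the average of the $\lambda_{\pi_j}$ and $R$ is the average of their remainders $R_j$, then

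$$|f(S)-\lambda-R(S)-\varphi(S)|\le\delta\qquad\text{for every proper ideal }S. \tag{8}$$

This takes $O(JN)$ evaluations and expected time $N^{1+o(1)}\mathrm{poly}(k,\log U)$.

*Proof.* Set

$$\zeta=\frac{\delta}{12K},\qquad D=\frac{9k^2h^2}{\zeta^2},\qquad M=6D^2,\qquad \alpha=\ln\Big(1+\frac1M\Big),\qquad J=2M(h+1).$$

Then $D$ is an integer, $1/(2M)\le\alpha\le1/M$, and $\alpha J\ge\ln(2N)$. Let $\psi(c)=e^{\alpha c}+e^{-\alpha c}$.

We construct integer vectors $Y_0=0,Y_1,\dots,Y_J$ with coordinate sum $0$. Given $Y_j$, solve

$$\Psi_j=\min\Big\{\sum_{Q\in\mathcal Q}\psi(c_Q)\ :\ Y_j=\sum_{Q\in\mathcal Q}c_Q\chi_Q+\sum_{\text{arcs }(a,b)}p_{ab}(\mathbf 1_a-\mathbf 1_b)\Big\} \tag{9}$$

over integers $c_Q$ and $p_{ab}\ge0$. If $\psi$ is interpolated linearly between the integers, this is a minimum cost flow problem with convex costs on the edges of the spanning tree.

Let $x$ be its optimal potentials. The optimality conditions for the $p_{ab}$ say that $x$ is monotone. Those for the $c_Q$ say that

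$$\psi(c_Q)-\psi(c_Q-1)\le z_Q\le\psi(c_Q+1)-\psi(c_Q),\qquad\text{where } z_Q=\langle\chi_Q,x\rangle .$$

So $z_Q=\psi'(\xi)$ for some $\xi$ within $1$ of $c_Q$.

We have $|\psi'|\le\alpha\psi$ and $\psi''=\alpha^2\psi$. Also $\psi\le3\psi(c_Q)$ within distance $D$ of $c_Q$. Hence

$$\operatorname{osc}_\Pi x\le\sum_Q|z_Q|\le3\alpha\Psi_j .$$

Apply Lemma 3 with $\rho=3\Psi_j/M\le6\alpha\Psi_j$, and call the result $\pi_{j+1}$, with greedy vector $y_{j+1}$. Let $r_Q$ be an integer nearest to $y_{j+1}(Q)/\zeta$, so that $|r_Q|\le D$. Put $Y_{j+1}=Y_j+\sum_Qr_Q\chi_Q$.

By (5) and Lemma 3,

$$\sum_Qr_Qz_Q\le\frac{\langle y_{j+1},x\rangle}{\zeta}+\sum_Q|z_Q|\le9\alpha\Psi_j .$$

By the mean value theorem,

$$\psi(c_Q+r_Q)\le\psi(c_Q)+r_Qz_Q+6\alpha^2D^2\psi(c_Q).$$

The pair $(c+r,p)$ is feasible for $Y_{j+1}$, and $6\alpha^2D^2\le\alpha$. Therefore $\Psi_{j+1}\le(1+10\alpha)\Psi_j$. Since $\Psi_0\le2N$, every optimal solution of (9) with $j\le J$ satisfies

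$$|c_Q|\le\frac{\ln(2N)}{\alpha}+10j\le11J. \tag{10}$$

Take the optimal solution for $j=J$, and put $\varphi=\zeta p/J$. Let $S$ be a proper ideal. By Definition 3, $f(S)-\lambda-R(S)$ is the average of the $y_j(S)$. By (5) and (6), this average is within $K\zeta$ of $\zeta Y_J(S)/J$. By (6), (9) and (10), the latter is within $11K\zeta$ of $\varphi(S)$. This proves (8).

It remains to bound the size of the flow problems. By (10), each tree edge can be replaced by $11J+1$ unit arcs in each direction, without the outer limits being reached. Their costs are rational, with a common denominator of $O(J\log M)$ bits. The arcs of the frame are acyclic, so a capacity of order $NJD$ on them is never reached. Each problem thus has $N\cdot\mathrm{poly}(k,h)$ arcs and numbers of $\mathrm{poly}(k,h)$ bits. $\square$

Apply (8) to $S^*$. Since $\lambda\ge f^*$ and $R,\varphi\ge0$, we get

$$R(S^*)+\varphi(S^*)\le\delta,\qquad \lambda\le f^*+\delta. \tag{11}$$

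### 2.4 Minimization algorithm

For each $\pi_j$ we store all its prefixes, and the partial sums of $y_j$ along each chain. Then one value of $R_j$ costs one evaluation of $f$ and $O(k^2)$ operations.

Call a proper ideal $I$ *expensive* if $f(I)>\lambda+(2k+1)\delta$.

**Lemma 5**
Let $I$ be expensive and let $0<\eta<1/2$. Suppose we know, for each chain, the part of $\varphi(I)$ carried by arcs that end in that chain. With $\mathrm{poly}(k,h,\log(1/\eta))$ evaluations and operations we can find $b\notin I$ such that, with probability at least $1-\eta$,

$$I\subseteq S^*\ \Longrightarrow\ b\in S^*.$$

*Proof.* Let $\Delta_j$ be the function of Lemma 1 for $\pi_j$. Give each $b\notin I$ the weight

$$\omega(b)=\frac1J\sum_{j=1}^J\Delta_j(I,b)+\sum_{\text{arcs }(a,b),\ a\in I}\varphi_{ab}\ \ge0 .$$

The total weight is $R(I)+\varphi(I)$, which exceeds $2k\delta$ by (8). If $I\subseteq S^*$, then Lemma 1 and (11) give

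$$\sum_{b\notin S^*}\omega(b)\le R(S^*)+\varphi(S^*)\le\delta .$$

Consider a chain that carries at least a $1/(2k)$ fraction of the weight, and hence more than $\delta$. If $I\subseteq S^*$, its first element outside $I$ must lie in $S^*$. So it suffices to find such a chain.

We can draw a chain with probability proportional to its weight. First choose one of the $J+1$ parts of $\omega$ in proportion to their totals $R_j(I)/J$ and $\varphi(I)$. For the last part, the weights of the chains are known. For the $j$-th part, the sum of $\Delta_j(I,\cdot)$ over a prefix $X$ of $\pi_j$ equals $R_j(I)-R_j(I\cup X)$. A random threshold and a binary search therefore draw an element with the right distribution, and we take its chain.

Draw $O(k^2\log(k/\eta))$ times. By Hoeffding's inequality, with probability at least $1-\eta$ all $k$ relative frequencies are within $1/(4k)$ of their expectations. The most frequent chain then carries at least a $1/(2k)$ fraction of the weight. $\square$

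*Proof of Theorem 1.*

- **Finding implications.**

  After applying Lemma 4, we sweep each chain once. A sweep starts with $I=\emptyset$ and visits the elements $a$ of the chain in increasing order. First add $a$ and everything below it to $I$. While $I$ is proper and expensive, apply Lemma 5, and add $b$ and everything below it. Record the resulting ideal as $I_a$, and continue from it with the next element.

  During a sweep $I$ only grows, so Lemma 5 is used at most $N$ times. Taking downward closures and maintaining the $k$ parts of $\varphi(I)$ cost $O(kN)$ operations in the whole sweep.

  Assume that no use of Lemma 5 fails. Induction along the sweep shows that $a\in S^*$ implies $I_a\subseteq S^*$. By (11), every proper $I_a$ satisfies

  $$f(I_a)\le f^*+(2k+2)\delta. \tag{12}$$

- **The gap is halved.**

  Call $S\subseteq\Pi$ *closed* if $I_a\subseteq S$ for every $a\in S$. Closed sets are ideals, and $S^*$ is closed.

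  A proper closed set $S$ is the union of at most $k$ proper ideals $I_a$, one for the last element $a$ of $S$ in each chain that it meets. The function $f-f^*$ is nonnegative and submodular, and hence subadditive under unions. So (12) gives

  $$f(S)-f^*\le k(2k+2)\delta=\tfrac12 .$$

- **The new frame.**

  Draw arcs between consecutive elements of each chain. For each $a$, also draw an arc to $a$ from the last element of $I_a$ in each chain that $I_a$ meets. These are at most $(k+1)N$ arcs. The sets closed under taking predecessors are exactly the closed sets.

  Contract the strongly connected components. The components that meet a given chain are totally ordered, so assigning each component to the first chain it meets gives a partition into $k$ chains. The components of $\bot$ and $\top$ are least and greatest, and they differ because $S^*$ separates them. We have obtained a frame with half the gap.

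After $O(\log U)$ phases the gap, in the original units, is less than $1$. As $f$ is integer valued, every proper ideal is then a minimizer.

Lemma 5 is used $O(kN\log U)$ times in total. We choose $\eta$ so that all uses succeed with probability at least $9/10$. In that case every number has $\mathrm{poly}(k,h,\log U)$ bits, and the expected cost is as stated. Stopping the algorithm when it exceeds a sufficiently large multiple of this cost leaves success probability at least $2/3$. $\square$

## 3 Continuous Flow Problem

We now return to Problem 1. We express $F^*$ through cuts, interpolate the size of a cut, and minimize the interpolant by Theorem 1.

### 3.1 Applications and earlier algorithms

Satellite networks are a motivating example in both [13] and [8]. Their capacities and signal delays change in a predictable way. Over a long period, the number of changes can be far larger than the network.

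Time expanded graphs go back to Ford and Fulkerson [11]. Convergent discretizations of more general continuous flow problems are given in [14]. For step capacities and zero traversal times, Ogier [18] and Fleischer [10] give exact polynomial algorithms.

With traversal times, Hoppe and Tardos [15] reduce flow problems to submodular minimization, where each evaluation is a static linear program. We follow this idea. For step capacities with $\mu$ pieces, Chawla and Sheridan [8] calculate that this route takes $\mu^{3+o(1)}$ time, up to logarithmic factors. They obtain the value in time almost linear in $\mu$ when all edges have the same constant traversal time. Their extension to several traversal times is exponential in the number of distinct ones.

### 3.2 Cuts

The total capacities that can leave and arrive along $e$ by time $t$ are

$$A_e(t)=\int_0^tC_e(x)\,dx,\qquad B_e(t)=\int_{\{x:\,a_e(x)\le t\}}C_e(x)\,dx .$$

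Both functions are continuous and nondecreasing.

**Definition 4.** A *cut* is a vector $\theta\in[0,T]^V$ with $\theta_s=0$ and $\theta_d=T$. Its size is

$$\operatorname{cap}(\theta)=\sum_{e=uv\in E}\big(B_e(\theta_v)-A_e(\theta_u)\big)_+ . \tag{13}$$

The next statement is due to Anderson, Nash and Philpott [2] for zero traversal times, and to Philpott [19] for constant ones. We include a proof for our setting.

**Theorem 2**
In Problem 1, $F^*=\min_\theta\operatorname{cap}(\theta)$.

*Proof.* The minimum exists by continuity. For a cut $\theta$ and an edge $e=uv$, let $q_e$ be the largest $x$ with $a_e(x)\le\theta_v$, or $0$ if there is none. Then $B_e(\theta_v)=A_e(q_e)$. Every feasible flow satisfies

$$F_d(T)\le\sum_{v\in V}F_v(\theta_v)=\sum_{e=uv}\Big(\int_0^{q_e}F_e-\int_0^{\theta_u}F_e\Big)\le\operatorname{cap}(\theta).$$

Conversely, fix $\eta>0$. For each $e=uv$, divide $\{x:a_e(x)\le T\}$, if it has positive length, into finitely many intervals $[x,x']$ with $x<x'$ and $\int_x^{x'}C_e\le\eta$. For each interval create an arc from $(u,x)$ to $(v,a_e(x'))$, with this integral as its capacity. Give every vertex a copy at $0$, at $T$ and at each time that occurs. Join consecutive copies by forward arcs of infinite capacity.

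A static $(s,0)$–$(d,T)$ flow uses some fraction of each finite arc. Let $F_e$ be that fraction of $C_e$ on the corresponding interval, and $0$ elsewhere. Flow now leaves no earlier and arrives no later than in the static graph. So $F$ is feasible, and it has the same value.

Take a minimum static cut. Let $\theta_v$ be the first time at which $v$ is on its source side, or $T$ if there is none. Every interval with $\theta_u\le x<x'<q_e$ gives an arc of this cut. If $\theta_u<q_e$, these intervals and at most two others cover $[\theta_u,q_e]$. Hence $\operatorname{cap}(\theta)\le F^*+2|E|\eta$. Let $\eta\to0$. $\square$

### 3.3 Approximation algorithm

**Definition 5.** The network is *$(\mu,\Lambda)$-regular* if we are given a partition of $[0,T]$ into $\mu$ intervals, inside each of which every $A_e$ and $B_e$ has a $\Lambda$-Lipschitz derivative.

For zero traversal times, this only asks that the capacities be $\Lambda$-Lipschitz on each interval. For constant traversal times, $B_e(t)=A_e((t-L_e)_+)$, so we add the shifted breakpoints. In general $B_e'(a_e(t))=C_e(t)/a_e'(t)$. It therefore suffices that $C_e$ and $L_e'$ are piecewise Lipschitz and that $1+L_e'$ is bounded away from $0$.

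For $n\ge1$, refine the given partition by the points $iT/n$. This gives a grid with at most $\mu+n$ cells. Let $\bar A_e$ and $\bar B_e$ be the piecewise linear interpolants on this grid. Let $\overline{\operatorname{cap}}$ be (13) with these interpolants, and put

$$\bar F(n)=\min_\theta\overline{\operatorname{cap}}(\theta).$$

The minimum is over all cuts, including those between grid points.

A small example shows why this matters. Take the path $s\to u\to v\to d$ with capacities $3,2,1$, traversal times $1,1,0$, and $T=3$. Then

$$\operatorname{cap}(\theta)=3(\theta_u-1)_++2(\theta_v-\theta_u-1)_++3-\theta_v\ \ge\ 1+|\theta_v-2|,$$

and $F^*=1$. The only breakpoint of the functions $A_e$ and $B_e$ is $1$. If $3\nmid n$, every cut on the grid exceeds $F^*$ by at least $1/n$, while $\bar F(n)=F^*$.

As in [13], we read the data through an integration subroutine. It returns $A_e(t)$ or $B_e(t)$ to a requested precision. A call, or an operation on time points, counts as one step.

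**Theorem 3**
Let the network of Problem 1 be $(\mu,\Lambda)$-regular, and let $\varepsilon>0$.

(a) For every $n\ge1$,

$$|\bar F(n)-F^*|\le\frac{|E|\,\Lambda\,T^2}{4n^2}.$$

(b) A randomized algorithm finds a number within $\varepsilon$ of $F^*$, and a cut of size at most $F^*+\varepsilon$, in time

$$\Big(\mu+T\sqrt{\Lambda/\varepsilon}\Big)^{1+o(1)}\cdot\mathrm{poly}\big(|V|,|E|,\log(2+PT/\varepsilon)\big).$$

(c) If $\varepsilon\le\Lambda T^2/100$, every randomized algorithm that approximates $F^*$ within $\varepsilon$ using the subroutine needs $\Omega(T\sqrt{\Lambda/\varepsilon})$ calls in the worst case. This holds already for two edges, zero traversal times and $\mu=1$.

Parts (a) and (c) are standard interpolation and adversary arguments. The work lies in computing $\bar F(n)$ in time almost linear in the number of cells.

*Proof.*

- **Part (a).**

  On a cell of length at most $T/n$, linear interpolation changes a function with $\Lambda$-Lipschitz derivative by at most $\Lambda T^2/(8n^2)$. Formula (13) contains $2|E|$ such functions. Hence

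  $$|\overline{\operatorname{cap}}(\theta)-\operatorname{cap}(\theta)|\le\frac{|E|\Lambda T^2}{4n^2}\qquad\text{for every cut }\theta, \tag{14}$$

  and Theorem 2 gives the claim.

- **Part (b).**

  We first show that the interpolated problem can be solved exactly.

  **Lemma 6**
  Let $0=t_0<\dots<t_m=T$. Let the functions $\bar A_e$ and $\bar B_e$ be nondecreasing and linear on each cell, with given $\ell$-bit rational values at the grid points. A randomized algorithm finds the minimum and a minimizer of $\overline{\operatorname{cap}}$ in time $m^{1+o(1)}\mathrm{poly}(|V|,|E|,\ell)$.

  *Proof.* We may assume that $k=|V|-2\ge1$. For $i\in\{0,\dots,m-1\}^{V\setminus\{s,d\}}$, put

  $$f_0(i)=\min\{\overline{\operatorname{cap}}(\theta):\ t_{i_v}\le\theta_v\le t_{i_v+1}\ \ \forall v\ne s,d\}.$$

  Parametrize each cell by $[0,1]$. Then $f_0(i)$ is the minimum of a sum of $|E|$ positive parts of affine functions over a cube. This is a linear program of size $\mathrm{poly}(|V|,|E|,\ell)$. It can be solved in polynomial time, and its value has denominator at most $H=2^{\mathrm{poly}(|V|,|E|,\ell)}$.

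  The function $(x,y)\mapsto(y-x)_+$ is submodular, and nondecreasing functions commute with minima and maxima. So $\overline{\operatorname{cap}}$ is submodular. If $\theta$ lies in the box of $i$ and $\theta'$ in the box of $j$, then $\theta\wedge\theta'$ and $\theta\vee\theta'$ lie in the boxes of $i\wedge j$ and $i\vee j$. Thus $f_0$ satisfies (4).

  To obtain integer values, let $N=2+k(m-1)$ and $Z=H^2(N^2+2)$. Order the inner vertices arbitrarily, and put

  $$f(i)=\lfloor Zf_0(i)\rfloor-2\sum_{u<v}i_ui_v .$$

  On a grid, (4) holds exactly when the mixed second difference on every unit square is nonpositive. Rounding increases such a difference by less than $2$, and the last term decreases it by $2$. Hence $f$ is submodular.

  We have $Zf_0-N^2-1<f\le Zf_0$, while distinct values of $Zf_0$ differ by at least $N^2+2$. Every minimizer of $f$ therefore minimizes $f_0$. Find one by Theorem 1, and solve its linear program. $\square$

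  Now take $n=\max\big(1,\lceil T\sqrt{|E|\Lambda/\varepsilon}\,\rceil\big)$. The error in (14) is then at most $\varepsilon/4$.

  Read all values of $A_e$ and $B_e$ on the grid as integer multiples of $\xi=\varepsilon/(16|E|)$, with error at most $\xi$. Replace each sequence by its running maximum. This makes it nondecreasing and keeps the error at most $\xi$. In units of $\xi$, the entries have $O(\log(2+|E|PT/\varepsilon))$ bits.

  The cut function interpolated from these values differs from $\operatorname{cap}$ by at most $\varepsilon/4+2|E|\xi=3\varepsilon/8$ everywhere. Minimize it by Lemma 6. Its minimum is within $3\varepsilon/8$ of $F^*$, and the minimizer has true size at most $F^*+3\varepsilon/4$.

- **Part (c).**

  Take the path $s\to v\to d$ with $A_{vd}(t)=\Lambda Tt$ and $A_{sv}(t)=\Lambda Tt+p(t)$. By Theorem 2, $F^*=\Lambda T^2+\min p$.

  Divide $[0,T]$ into $r=\lfloor T\sqrt{\Lambda/\varepsilon}/6\rfloor$ equal intervals. Either let $p\equiv0$, or let $p$ be supported on one interval. In the second case, $p''=-\Lambda$ on the outer quarters of that interval and $p''=\Lambda$ on its middle half.

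  All these capacities are nonnegative and $\Lambda$-Lipschitz. In the second case $\min p=-\Lambda T^2/(16r^2)<-2\varepsilon$, so the algorithm must tell the two cases apart. A call gives information about one interval only. Deciding whether one of $r$ positions is marked takes $\Omega(r)$ queries, even with randomization. $\square$

Some regularity is needed for (b). The same construction, with base capacity $P/2$ and $|p'|\le P/2$, has depth $PT/(8r)$. Thus capacities that are only known to be continuous and bounded by $P$ require $\Omega(PT/\varepsilon)$ calls as $\varepsilon\to0$.

When interpolation causes no error, the method is exact.

**Theorem 4**
In Problem 1, let the $C_e$ be step functions and the $L_e$ piecewise linear, with $\mu$ pieces in total. Suppose that $T$, all breakpoints, the values of $C_e$, and the values of $L_e$ at the ends of its pieces are integers at most $U$, where $U\ge2$. Then a randomized algorithm computes $F^*$ and a minimum cut exactly, in time

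$$\mu^{1+o(1)}\,\mathrm{poly}(|V|,|E|,\log U).$$

*Proof.* For every endpoint $x$ of a piece of $C_e$ or $L_e$, put $x$ into the grid, and also $a_e(x)$ if it is at most $T$. There are $O(\mu)$ cells, and every $A_e$ and $B_e$ is linear on each of them. The grid points and the values there are rationals with $O(\log U)$ bits. Apply Lemma 6 and Theorem 2. $\square$

Thus, for a regular network with unlimited storage, $\mu+\lceil T\sqrt{|E|\Lambda/\varepsilon}\,\rceil$ cells suffice in place of the $|E|PT/\varepsilon$ steps of [13]. The running time is almost linear in the number of cells, also in the presence of FIFO traversal times.

## References

[1] A. Aggarwal and J. Park. Notes on searching in multidimensional monotone arrays. FOCS, 1988.

[2] E. J. Anderson, P. Nash, and A. B. Philpott. A class of continuous network flow problems. Mathematics of Operations Research, 7(4):501–514, 1982.

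[3] B. Axelrod, Y. P. Liu, and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA, 2020.

[4] F. Bach. Submodular functions: from discrete to continuous domains. Mathematical Programming, 175, 2019.

[5] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.

[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS, 2023.

[7] D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C. Wong. Subquadratic submodular function minimization. STOC, 2017.

[8] S. Chawla and K. Sheridan. Brief announcement: A special case of maximum flow over time with network changes. arXiv:2605.00277, 2026.

[9] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and Their Applications, 1970.

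[10] L. Fleischer. Universally maximum flow with piecewise-constant capacities. Networks, 38(3), 2001.

[11] L. R. Ford and D. R. Fulkerson. Flows in Networks. Princeton University Press, 1962.

[12] A. Graur, H. Jiang, and A. Sidford. Sparse submodular function minimization. FOCS, 2023.

[13] P. Gyimesi. Time Expanded Flows. May 2026.

[14] S. M. Hashemi and E. Nasrabadi. On solving continuous-time dynamic network flows. Journal of Global Optimization, 53, 2012.

[15] B. Hoppe and É. Tardos. The quickest transshipment problem. Mathematics of Operations Research, 25(1), 2000.

[16] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. Journal of the ACM, 48(4), 2001.

[17] Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS, 2015.

[18] R. G. Ogier. Minimum-delay routing in continuous-time dynamic networks with piecewise-constant capacities. Networks, 18(4), 1988.

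[19] A. B. Philpott. Continuous-time flows in networks. Mathematics of Operations Research, 15(4), 1990.

[20] J. Sherman. Nearly maximum flows in nearly linear time. FOCS, 2013.

## Use of Artificial Intelligence

The results, proofs and text of this paper were produced by an AI system.
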